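# Limits of polynomial-time dwell-time stability tests for stochastic linear impulsive and sampled-data systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Briat's conditions for the mean-square stability of stochastic linear impulsive systems under ranged and minimum dwell-time are sufficient but not necessary. We determine how much of this conservatism an efficient test can remove, measuring it by the worst-case growth factor of the second moment per impulse. For $n$ states, deterministic impulse times and any fixed $\varepsilon>0$, we give a polynomial-time test that loses a factor of at most $16n^{1+\varepsilon}$. It requires a mean-square exponentially stable flow or, under ranged dwell-time, a given bound on the flow. No polynomial-time test loses only $n^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the impulse times may be stopping times, one Wiener process in the flow makes it NP-hard to achieve even the factor $2^{s^{1-\varepsilon}}$, where $s$ is the bit length of the input. A lower bound for gain margins of sampled-data systems is also obtained. All lower bounds use rational data with superpolynomially separated time scales.

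## 1 Introduction

Dwell-time stability of linear hybrid systems is usually certified by linear matrix inequalities (LMIs). The minimum dwell-time condition of Geromel and Colaneri [1] has clock-dependent counterparts for impulsive systems [2] and for stochastic switched systems [3]. Briat [4] treated impulsive systems with multiplicative noise in both the flow and the jumps. He obtained sufficient conditions under ranged and minimum dwell-time, together with piecewise-linear and sum of squares relaxations that converge to these conditions. The framework has since been extended to matrix-valued systems [5] and to infinite-dimensional ones [6]. For noise-free switched systems, polynomial Lyapunov functions remove the conservatism as their degree grows [7].

Accuracy at a prescribed cost has mostly been studied for the joint spectral radius. Ellipsoidal and conic approximations lose a factor that depends only on the dimension [8,9]. For a finite list of matrices, every constant factor is achievable in quasi-polynomial time [10], whereas an inverse-polynomial relative error is NP-hard [10,11]. Exact questions about sparse polynomials on the circle and about matrix exponentials are also NP-hard [12,13]. These results do not settle the dwell-time problem, in which a few matrices describe a continuum of transition operators. We know of no earlier approximation threshold for it, with or without noise.

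This paper asks how far the conditions of [4] can be improved in polynomial time. The ranged condition of [4] loses at most a factor $n$, but we show that checking it is NP-hard under randomized reductions. The minimum dwell-time condition is a finite LMI, but noise makes its loss unbounded already for $n=2$. The main results are the following.

1. For rational data and deterministic impulse times, a polynomial-time test achieves the factor $16n^{1+\varepsilon}$ (Theorem 9). The flow must be mean-square exponentially stable or, under ranged dwell-time, come with a bound.
2. The exponent $1$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 11).
3. The assumption in [4] that impulse times are deterministic is essential. For stopping times, the factor $2^{s^{1-\varepsilon}}$ is NP-hard, even among systems that satisfy the ranged condition of [4] (Theorem 13 and Corollary 14).

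The hard instances have superpolynomially separated time scales. We claim no lower bound for moderately scaled data.

**Outline:** Section 2 fixes the model and the measure of conservatism. Sections 3 and 4 treat deterministic and noise-dependent impulse times, and Section 5 treats sampled-data systems.

**Notations:** The space $\mathbb S^n$ of symmetric matrices has dimension $D=n(n+1)/2$ and inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$. Adjoints and norms of operators on $\mathbb S^n$ refer to this inner product. Such an operator is *positive* if it preserves positive semidefiniteness. The spectral radius is $\operatorname{spr}$, and $e_j$ is the $j$-th basis vector. Throughout, $n\ge2$ and $0<\varepsilon<1$.

## 2 Preliminaries

We study the uncontrolled system of [4],

$$
\begin{aligned}
dx(t)&=Ax(t)\,dt+E_cx(t)\,dW(t),&&t\ne t_k,\\
x(t_k^+)&=(J+\nu_kE_d)x(t_k),&&k\ge1.
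\end{aligned}\tag{1}
$$

Here $W$ is a scalar Wiener process. The $\nu_k$ are i.i.d., independent of $W$, with mean $0$ and variance $1$. We set $t_0=0$ and require $T_k:=t_{k+1}-t_k\in\Theta$. *Ranged dwell-time* means $\Theta=[T_{\min},T_{\max}]$ with $0<T_{\min}<T_{\max}$, and *minimum dwell-time* means $\Theta=[T_{\min},\infty)$. The $t_k$ are deterministic except in Section 4.

Define operators on $\mathbb S^n$ by

$$
\mathcal A(X)=AX+XA^T+E_cXE_c^T,\qquad \mathcal J(X)=JXJ^T+E_dXE_d^T,\qquad \mathcal L_\theta=\mathcal Je^{\mathcal A\theta}.
$$

The operators $\mathcal J$ and $e^{\mathcal A\theta}$, $\theta\ge0$, are positive, and $\mathcal L_{T_k}$ maps the second moment at $t_k^+$ to that at $t_{k+1}^+$. Under minimum dwell-time we always assume that $\mathcal A$ is Hurwitz, that is, the flow is mean-square exponentially stable.

**Definition 1.** The *growth factor* of (1) is

$$
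\rho=\lim_{k\to\infty}a_k^{1/k},\qquad a_k=\sup_{\theta_1,\dots,\theta_k\in\Theta}\operatorname{tr}\mathcal L_{\theta_k}\cdots\mathcal L_{\theta_1}(I).\tag{2}
$$

Every positive operator satisfies $\|\mathcal L\|\le\operatorname{tr}\mathcal L(I)\le n\|\mathcal L\|$, so $\rho$ is the joint spectral radius of $\{\mathcal L_\theta\}$. Thus $\rho<1$ exactly when $\mathbb E\|x(t_k^+)\|^2$ decays geometrically, uniformly over the admissible sequences. Multiplying $J$ and $E_d$ by $\lambda$ multiplies $\rho$ by $\lambda^2$.

**Definition 2.** An *input* consists of rational $A,E_c,J,E_d$, the rational endpoints of $\Theta$, and an integer $M$ promised to bound $\|e^{\mathcal At}\|$ for $0\le t<\sup\Theta$. Its bit length is $s$. A *test* is a polynomial-time algorithm that accepts only if $\rho<1$. It has *conservatism* $C$ if it accepts whenever $\rho\le1/C$.

The bound $M$ excludes flows that are too large to write down. It is redundant when $\mathcal A$ is Hurwitz. Indeed, write $\mathcal A$ as a matrix in the coordinates $X_{ij}$, $i\le j$, and solve $\mathcal A^TZ+Z\mathcal A=-I$. Then $M=\lceil2\operatorname{tr}Z\operatorname{tr}Z^{-1}\rceil$ is valid, and all eigenvalues of $\mathcal A$ have real part at most $-\alpha$, where $\alpha=1/(2\operatorname{tr}Z)$. By Cramer's rule, the bit lengths of $M$ and $\alpha$ are at most $\operatorname{poly}(n)$ times that of $(A,E_c)$.

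In this notation, the ranged condition [4, Theorem 6] asks for $P\succ0$ with

$$
\mathcal J^*e^{\mathcal A^*\theta}(P)\prec P\quad\text{for all }\theta\in[T_{\min},T_{\max}].\tag{3}
$$

The minimum dwell-time condition [4, Theorem 7] asks for $P\succ0$ with

$$
\mathcal J^*e^{\mathcal A^*T_{\min}}(P)\prec P,\qquad\mathcal A^*(P)\prec0.\tag{4}
$$

**Lemma 3.** Let $J=bc^T$, $E_d=0$ and $f(\theta)=\langle cc^T,e^{\mathcal A\theta}(bb^T)\rangle$. Then $\rho=\sup_\Theta f$. Under ranged dwell-time, (3) is feasible if and only if $\rho<1$.

*Proof.* Each $\mathcal L_\theta$ takes values in the span of $bb^T$, and $\mathcal L_\theta(bb^T)=f(\theta)bb^T$. This gives $\rho$. Condition (3) always implies $\rho<1$. Conversely, for $P=cc^T+\eta I$ its left side is $(f(\theta)+O(\eta))cc^T$. If $\rho<1$, this is $\prec P$ for small $\eta>0$. ◇

## 3 Mean-square stability tests under deterministic impulse times

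### 3.1 Ranged dwell-time

The first statement is an instance of the conic bound of [9]. We include its short proof.

**Proposition 4.** If $\rho<1/n$, then (3) is feasible.

*Proof.* Fix $\gamma\in(\rho,1/n)$. For $X\succeq0$, let $V(X)$ be the supremum of $\gamma^{-k}\operatorname{tr}\mathcal P(X)$ over all products $\mathcal P$ of $k\ge0$ operators $e^{\mathcal A\theta}\mathcal J$, $\theta\in\Theta$. The function $V$ is finite, convex, homogeneous and monotone. It satisfies $V(X)\ge\operatorname{tr}X$ and $V(e^{\mathcal A\theta}\mathcal JX)\le\gamma V(X)$.

Let $X_0$ maximize the determinant on $\{V\le1\}$, and put $P=X_0^{-1}$. First-order optimality gives $\langle P,X\rangle\le nV(X)$. The inequality $X\preceq\langle P,X\rangle X_0$ gives $V(X)\le\langle P,X\rangle$. Hence $\langle P,e^{\mathcal A\theta}\mathcal JX\rangle\le n\gamma\langle P,X\rangle$ for all $X\succeq0$. ◇

To approach this factor in polynomial time, we replace the continuum of dwell-times by a few averages. Call $f(t)=\langle Y,e^{\mathcal At}(X)\rangle$ with $X,Y\succeq0$ a *moment function*. Such functions are nonnegative for $t\ge0$.

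**Lemma 5.** Every moment function satisfies, for $0<\delta\le t$,

$$
f(t)\le\frac n\delta\int_{t-\delta}^{t+\delta}f(u)\,du.
$$

*Proof.* Denote the integral by $F$. For $u\in[0,\delta]$ put $Y_u=e^{\mathcal A^*u}(Y)$ and $X_u=e^{\mathcal A(t-u)}(X)$, and let $G=\int_0^\delta Y_u\,du$. Then

$$
\langle Y_u,X_u\rangle=f(t),\qquad\langle G,X_u\rangle=\int_{t-u}^{t-u+\delta}f\le F.
$$

By continuity, $\ker G\subseteq\ker Y_u$ for all $u$. With $G^\dagger$ the pseudoinverse, it follows that

$$
f(t)=\big\langle(G^\dagger)^{1/2}Y_u(G^\dagger)^{1/2},\,G^{1/2}X_uG^{1/2}\big\rangle\le\operatorname{tr}(G^\dagger Y_u)\,F.
$$

Integrating over $u$ gives $\delta f(t)\le F\operatorname{rank}G\le nF$. ◇

The shift argument comes from the Nikolskii-type inequalities of Borwein and Erdélyi [14]. The normalization by $G$ is familiar from lower bounds on positive semidefinite rank [15]. It yields the constant $n$ although $f$ may contain $D$ exponentials. Near the ends of $\Theta$, a crude derivative bound is enough.

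**Lemma 6.** On an interval of length $L_0$ with $L_0\|\mathcal A\|\le1$, every moment function satisfies $\max|f'|\le7^DL_0^{-1}\max|f|$.

*Proof.* Rescale to $L_0=1$, and write $\|\cdot\|$ for the maximum norm on the interval. Suppose a complex function $f$ is annihilated by $\prod_{j=1}^d(\partial_t-\lambda_j)$ with $|\lambda_j|\le1$. We show by induction that $\|f'\|\le7^{d-1}\|f\|$. By the Cayley–Hamilton theorem, the case $d=D$ proves the lemma.

The case $d=1$ is clear. For $d\ge2$, put $g=f'-\lambda_df$ and $K=7^{d-2}$, so that $\|g'\|\le K\|g\|$. Integrating over a subinterval of length $1/K$ that contains a maximizer of $|g|$ gives

$$
\frac{\|g\|}{2K}\le\Big|\int g\Big|\le3\|f\|.
$$

Hence $\|f'\|\le(6K+1)\|f\|\le7K\|f\|$. ◇

Let $L=T_{\max}-T_{\min}$, fix $\Lambda\ge\|\mathcal A\|$, and let $N$ be the least integer with $2^N\ge2\cdot7^D\max\{1,L\Lambda\}$. The *windows* $I_1,\dots,I_m$ are the intervals

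$$
[T_{\min},T_{\min}+2^{-j}L],\qquad[T_{\max}-2^{-j}L,T_{\max}],\qquad j=0,\dots,N.
$$

There are $m=2N+2=O(n^2+\log(2+L\Lambda))$ of them. Define

$$
\bar{\mathcal L}_j=\frac1{|I_j|}\int_{I_j}\mathcal L_\theta\,d\theta,\qquad r_\ell=\operatorname{spr}\Big(\sum_{j=1}^m\bar{\mathcal L}_j^{\otimes\ell}\Big)^{1/\ell}.\tag{5}
$$

**Theorem 7.** Under ranged dwell-time, for every integer $\ell\ge1$,

$$
m^{-1/\ell}r_\ell\le\rho\le8n\,r_\ell.
$$

*Proof.* **One dwell-time.** We first show that every moment function satisfies

$$
\max_\Theta f\le8n\max_j\frac1{|I_j|}\int_{I_j}f.\tag{6}
$$

Let $\theta$ maximize $f$ on $\Theta$. If $\theta$ is closer than $2^{-N}L$ to an endpoint, move it inward to that distance. Lemma 6 with $L_0=L/\max\{1,L\Lambda\}$ shows that $f(\theta)$ is still at least half the maximum.

The distance $\delta$ from $\theta$ to the nearest endpoint is now at least $2^{-N}L$. Therefore $[\theta-\delta,\theta+\delta]$ lies in a window of length at most $4\delta$, and Lemma 5 gives (6).

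**Products.** Define $\bar a_k$ as in (2), using the operators $\bar{\mathcal L}_j$. Averaging gives $\bar a_k\le a_k$. If all factors in (2) except $\mathcal L_{\theta_i}$ are fixed positive operators, the trace is a moment function of $\theta_i$. Applying (6) to one factor at a time gives $a_k\le(8n)^k\bar a_k$.

The joint spectral radius $\bar\rho$ of the $\bar{\mathcal L}_j$ thus satisfies $\bar\rho\le\rho\le8n\bar\rho$. For any $m$ operators that preserve a common proper cone, Blondel and Nesterov [10, Theorem 3] prove $m^{-1/\ell}r_\ell\le\bar\rho\le r_\ell$. Combining the two estimates gives the theorem. ◇

### 3.2 Minimum dwell-time

This case reduces to the ranged case with no loss.

**Proposition 8.** Suppose all eigenvalues of $\mathcal A$ have real part at most $-\alpha<0$. Then $[T_{\min},\infty)$ and $[T_{\min},T_{\min}+D^2/\alpha]$ give the same growth factor.

*Proof.* Put $\tau=D/\alpha$. The eigenvalues of $e^{\mathcal A\tau}$ have modulus at most $e^{-D}$. The absolute values of the non-leading coefficients of its characteristic polynomial therefore sum to at most $(1+e^{-D})^D-1<1$. By the Cayley–Hamilton theorem, every moment function satisfies

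$$
f(t)\le\max_{1\le j\le D}f(t-j\tau),\qquad t\ge T_{\min}+D\tau.
$$

Iterating shows that $f$ has the same supremum on both intervals. Apply this to each factor in (2). ◇

### 3.3 Computational aspects

**Theorem 9.** For every fixed $\varepsilon$, there is a test in the sense of Definition 2 with conservatism $16n^{1+\varepsilon}$. It covers ranged dwell-time, and minimum dwell-time with $\mathcal A$ Hurwitz.

*Proof.* By Proposition 8, with the $\alpha$ of Section 2, it suffices to treat the ranged case. The number $m$ is polynomial in $s$. Put $K=\lceil1/\varepsilon\rceil$ and $\ell=K\lceil\log m/\log n\rceil$. Then $m^{1/\ell}\le n^\varepsilon$, and the matrix in (5) has polynomial order $d=D^\ell\le(nm)^{2K}$. Theorem 7 gives

$$
\rho\ge1\ \Rightarrow\ r_\ell\ge\frac1{8n},\qquad\qquad\rho\le\frac1{16n^{1+\varepsilon}}\ \Rightarrow\ r_\ell\le\frac1{16n}.
$$

It is therefore enough to compute $r_\ell^\ell$ with absolute error below $\frac12(16n)^{-\ell}$.

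By Elsner's bound [16], the spectral radii of two matrices $U,U'$ of order $d$ differ by at most $(\|U\|+\|U'\|)^{1-1/d}\|U-U'\|^{1/d}$. Hence polynomially many correct bits of the $\bar{\mathcal L}_j$ suffice.

To obtain them, compute $e^{\mathcal At}$ and $\mathcal I_t=\int_0^te^{\mathcal Au}du$ by Taylor series for $t\|\mathcal A\|\le1$. Then double $t$ repeatedly, using $e^{2\mathcal At}=(e^{\mathcal At})^2$ and $\mathcal I_{2t}=(I+e^{\mathcal At})\mathcal I_t$. There are polynomially many doublings, and each multiplies the error by $O(M(1+T_{\max}))$. Polynomial working precision is thus sufficient. Finally, the spectral radius of the resulting rational matrix can be approximated to polynomially many bits in polynomial time from its characteristic polynomial. ◇

The exponent of the running time grows as $\varepsilon\to0$. The test is meant to locate the complexity threshold, and we make no claim about its practical speed.

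### 3.4 Optimality of the exponent

We use the following theorem of Håstad [17]. For each $\delta>0$, a polynomial-time reduction maps Boolean formulas to systems of equations $x_ix_jx_l=\pm1$ over $\{-1,1\}$, each in three distinct variables. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\delta$ of the equations. Otherwise, no assignment satisfies more than a fraction $\frac12+\delta$.

The next lemma amplifies this gap by taking powers and sampling, following Håstad and Venkatesh [18]. It encodes all the variables in one angle, in the spirit of [12,13].

**Lemma 10.** For fixed $\varepsilon$, a randomized polynomial-time algorithm maps every sufficiently long formula $\varphi$ to a skew-symmetric $\Omega\in\mathbb Z^{n\times n}$ and vectors $b,c\in\mathbb Q^n$, with $n\ge|\varphi|$ and $\|b\|\|c\|\le n$. The function $h(\theta)=c^Te^{\Omega\theta}b$ is $2\pi$-periodic and $h(0)=0$. With probability at least $0.9$:

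(a) if $\varphi$ is satisfiable, then $\max_{[1,2]}h\ge1$;

(b) if $\varphi$ is unsatisfiable, then $\sup_{\mathbb R}h^2\le n^{-1+\varepsilon}$.

*Proof.* **From the cube to the torus.** Fix an integer $\kappa\ge2$ with $3/(2\kappa+1)<\varepsilon$. Apply Håstad's theorem with $\delta=2^{-\kappa-4}$, and add unused variables so that their number $v$ is at least $|\varphi|$. Let $p$ be the average of the signed cubic monomials of the equations.

If $\varphi$ is satisfiable, then $p(x^*)\ge\frac12$ at some $x^*\in\{-1,1\}^v$. Otherwise $|p|\le2^{-\kappa}/8$ on $[-1,1]^v$, because $p$ is odd and multilinear. If $|z_1|=\dots=|z_v|=1$, the coefficient of $e^{3i\psi}$ in $p(\operatorname{Re}(e^{i\psi}z))$ is $p(z)/8$. In the unsatisfiable case we therefore have $|p(z)|\le2^{-\kappa}$.

**From the torus to one angle.** Put $d=\lceil2\log_2v\rceil$, $Q=4^{d+2}$ and

$$
g(\theta)=\operatorname{Im}\Big[e^{i\theta}\,p\big(e^{iQ\theta},e^{iQ^2\theta},\dots,e^{iQ^v\theta}\big)^d\Big].
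$$

Then $g(\theta)=\mathbb E[\sigma\sin\omega\theta]$, where the sign $\sigma$ and the positive integer $\omega\le\omega_*:=1+3dQ^v$ are obtained by drawing $d$ equations independently. In the unsatisfiable case, $|g|\le2^{-\kappa d}$.

In the satisfiable case, take

$$
\theta^*=\frac\pi2+\pi\sum_{l:\,x_l^*=-1}Q^{-l}\in[1,2].
$$

The arguments of $e^{i\theta^*}$ and $e^{iQ^l\theta^*}$ are within $\pi/(Q-1)$ of those of $i$ and $x_l^*$, respectively. Hence, for large $v$,

$$
g(\theta^*)\ge p(x^*)^d-\frac{(3d+1)\pi}{Q-1}\ge\tfrac34\,2^{-d}.
$$

**Sampling.** Draw $r=2^{(2\kappa+1)d}$ independent pairs $(\sigma_j,\omega_j)$. This number is polynomial in $v$. Let $\hat g(\theta)=r^{-1}\sum_j\sigma_j\sin\omega_j\theta$. By Hoeffding's inequality, at each fixed $\theta$,

$$
\mathbb P\big(|\hat g(\theta)-g(\theta)|>\tfrac12 2^{-\kappa d}\big)\le2e^{-2^d/8}\le2e^{-v^2/8}.
$$

The difference $\hat g-g$ is $2\pi$-periodic and $2\omega_*$-Lipschitz. A grid of $[0,2\pi]$ with spacing $2^{-\kappa d}/(4\omega_*)$ has $2^{O(v\log v)}$ points. For large $v$, a union bound gives $\sup|\hat g-g|\le2^{-\kappa d}$ with probability at least $0.9$.

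**Realization.** Put $n=2r$ and

$$
\Omega=\operatorname{diag}_{j=1}^r\begin{bmatrix}0&-\omega_j\\ \omega_j&0\end{bmatrix},\qquad b=(1,0,\dots,1,0)^T,\qquad c=\frac{2^{d+1}}r(0,\sigma_1,\dots,0,\sigma_r)^T.
$$

Then $h=2^{d+1}\hat g$ and $\|b\|\|c\|=2^{d+1}\le n$. In the satisfiable case $h(\theta^*)\ge1$. Otherwise $h^2\le16\,r^{-1+3/(2\kappa+1)}\le n^{-1+\varepsilon}$ for large $v$. ◇

**Theorem 11.** Let $\Theta=[1,2]$ or $\Theta=[1,\infty)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no test has conservatism $n^{1-\varepsilon}$. This holds even when $\mathcal A$ is Hurwitz, $J$ has rank one, $E_d=0$, and either one of the following restrictions is imposed:

(a) $E_c=0$;

(b) $A$ is a multiple of the identity.

Moreover, deciding the feasibility of (3) is NP-hard under randomized reductions.

*Proof.* Apply Lemma 10 with $\varepsilon/2$, and put $J=8bc^T$.

**Proof of (a).** Take $A=\Omega-I$. Lemma 3 gives $\rho=\sup_\Theta64e^{-2\theta}h(\theta)^2$. If $\varphi$ is satisfiable, then $\rho\ge64e^{-4}>1.17$. Otherwise $\rho\le64n^{-1+\varepsilon/2}\le\frac12n^{-1+\varepsilon}$ for large $n$. A test with conservatism $n^{1-\varepsilon}$ would therefore decide satisfiability with probability at least $0.9$. By Lemma 3, so would a decision procedure for (3).

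**Proof of (b).** Choose an integer $\lambda\ge n^2\|\Omega\|$ of polynomial bit length, and take

$$
A=-(1+\lambda^2/2)I,\qquad E_c=\lambda I+\Omega/\lambda.
$$

Then $\mathcal A=\mathcal A_0+\mathcal R$, where $\mathcal A_0$ is the operator in (a) and $\mathcal R(X)=\lambda^{-2}\Omega X\Omega^T$. These two operators commute and $\|\mathcal R\|\le n^{-4}$. Hence, for all $\theta\ge0$,

$$
\|e^{\mathcal A\theta}-e^{\mathcal A_0\theta}\|\le e^{-2\theta}\big(e^{\theta/n^4}-1\big)\le n^{-4}.
$$

By Lemma 3, $\rho$ changes by at most $64/n^2$, so the argument of (a) still applies. In both cases $M=1$ is valid. ◇

The relaxations of [4] converge to (3). Under the assumption of Theorem 11, however, any version of them that runs in polynomial time must fail on some systems for which (3) is feasible and $\rho\le n^{-1+\varepsilon}$.

### 3.5 Example

Condition (4) has no guarantee comparable to Theorem 9.

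**Example 12.** For $\lambda>0$, let $\Theta=[1,\infty)$, $E_d=0$ and

$$
A=\begin{bmatrix}-1&0\\0&-\lambda\end{bmatrix},\qquad E_c=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad J=\begin{bmatrix}0&4\\0&0\end{bmatrix}.
$$

Here $e^{\mathcal At}(e_1e_1^T)=\operatorname{diag}(e^{-2t},g(t))$, where $\dot g=-2\lambda g+e^{-2t}$ and $g(0)=0$. Since $g\le1/(2\lambda)$, Lemma 3 gives $\rho\le8/\lambda$.

The $(1,1)$ entry of the second inequality in (4) requires $P_{22}<2P_{11}$. The $(2,2)$ entry of the first requires $P_{22}>16e^{-2}P_{11}>2P_{11}$. Thus (4) is infeasible for every $\lambda$, although $\rho\to0$ as $\lambda\to\infty$.

## 4 Mean-square stability tests under noise-dependent impulse times

Now let the $t_k$ be stopping times with $T_k\in\Theta$, and let each $\nu_k$ be independent of the past at $t_k$. Let $\rho_{\rm st}$ be the infimum of those $\gamma$ for which some $C$ gives

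$$
\mathbb E\|x(t_k^+)\|^2\le C\gamma^k\|x(0)\|^2
$$

for all $k$, all initial states and all such sequences. Without noise, $\rho_{\rm st}=\rho$ and Theorem 9 applies. The next theorem shows that noise in the flow destroys this guarantee.

Its construction reads a truth assignment one variable at a time, as in [11]. Here the assignment is supplied by the Wiener increments, and the impulse rule waits until they happen to satisfy the formula.

**Theorem 13.** Given a 3-CNF formula $\varphi$ and an integer $R\ge2$, one can construct an integer $H$ and a system (1) in deterministic time polynomial in $|\varphi|$ and $R$. The system has $\mathcal A$ Hurwitz, $E_d=0$, $J=2^{-R}e_1c^T$, $n\le\operatorname{poly}(|\varphi|)$ and $s\le R\operatorname{poly}(|\varphi|)$. For both $\Theta=[1,H]$ and $\Theta=[1,\infty)$:

(a) $\rho\le4^{1-R}$. In particular, (3) is feasible on $[1,H]$.

(b) If $\varphi$ is unsatisfiable, then $\rho_{\rm st}\le4^{1-R}$.

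(c) If $\varphi$ is satisfiable, then $\rho_{\rm st}\ge4^{R-1}$. Moreover, $\|x(t)\|\to\infty$ almost surely from $x(0)=e_1$ under the rule

$$
t_{k+1}=\min\Big\{t_k+H,\ \inf\{t\ge t_k+1:\ |c^Tx(t)|\ge4^R|x_1(t)|\}\Big\}.\tag{7}
$$

*Proof.* **The polynomial.** Let $\varphi$ have $v$ variables and $q$ clauses. We may assume that each clause has three distinct variables and, by repeating clauses, that $q\ge216$. Let $\sigma_{Cl}=\pm1$ be the sign of variable $l$ in clause $C$. Put $d=6qv$ and

$$
\phi(\beta)=1-\frac1q\sum_C\prod_{l\in C}\frac{1-\sigma_{Cl}\beta_l}2,\qquad\Psi(\beta_1,\dots,\beta_d)=\prod_{j=0}^{6q-1}\phi(\beta_{jv+1},\dots,\beta_{jv+v}).
$$

The polynomial $\Psi$ is multilinear and maps $[-1,1]^d$ into $[0,1]$. Its partial derivatives are therefore at most $\frac12$ in absolute value there. We use three further facts.

- If $\varphi$ is satisfiable, then $\Psi(\beta^*)=1$ for some $\beta^*\in\{-1,1\}^d$.
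- If $\varphi$ is unsatisfiable, then $\Psi\le(1-1/q)^{6q}<2^{-8}$ on $[-1,1]^d$.
- In both cases, $\Psi(\beta,\dots,\beta)\le(1-6^{-3})^{6q}<2^{-8}$ for $|\beta|\le\frac23$.

**The flow.** Put $K=2000d$. For $a\in\{0,1\}$, let $F_a$ be the block with real input $u=z_0$, complex states $z_1,\dots,z_K$, output $\operatorname{Re}z_K$, and dynamics

$$
dz_l=\big[Kz_{l-1}-(K+a/2)z_l\big]dt+ia\,z_l\,dW.
$$

By Itô's formula, $\zeta_l=e^{-iaW}z_l$ satisfies

$$
\dot\zeta_l=K(\zeta_{l-1}-\zeta_l).\tag{8}
$$

Extend all signals by zero to negative times. From zero initial state, (8) gives

$$
(F_au)(t)=\mathbb E_\tau\big[\cos^a(W(t)-W(t-\tau))\,u(t-\tau)\big].
$$

Here $\tau$ is an auxiliary Gamma variable with mean $1$ and variance $1/K$, and $\mathbb E_\tau$ integrates over it with $W$ fixed.

Replace each monomial $\beta_1^{a_1}\cdots\beta_v^{a_v}$ of $\phi$ by $F_{a_1}\circ\dots\circ F_{a_v}$. Add these at most $8q$ branches with their coefficients, and connect $6q$ copies of the sum in series. The result has at most $16qdK$ real states and no direct feedthrough. Its input-output map is

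$$
(Gu)(t)=\mathbb E_\tau\big[\Psi(\cos\Delta_1,\dots,\cos\Delta_d)\,u(t-S_d)\big],\tag{9}
$$

where $\tau_1,\dots,\tau_d$ are independent copies of $\tau$, $S_j=\tau_1+\dots+\tau_j$, and $\Delta_j=W(t-S_{j-1})-W(t-S_j)$.

Add a constant state $x_1$ and close the loop with the input $y:=x_1+8\cdot(\text{output})=:c^Tx$. This defines a flow $dx=A_0x\,dt+E_cx\,dW$ with rational matrices. From $x(0)=e_1$,

$$
y=1+8Gy.\tag{10}
$$

For each path, $G$ is a Volterra operator with a bounded nonnegative kernel. Its Neumann series therefore gives $y\ge1$.

Finally, put

$$
\ell=2Rd+1,\qquad H=3\ell\,2^{44d^2\ell},\qquad\mu=\frac1{2H},\qquad A=A_0-\mu I.
$$

Replacing $A_0$ by $A$ multiplies all flow trajectories by $e^{-\mu t}$. Since $\log H=O(d^3R)$, the size bounds hold, with $M$ chosen as in Section 2.

**Proof of (a).** Write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and let $u$ be adapted. For fixed $\tau_j$ with $S_d\le t$, the $\Delta_j$ are independent $N(0,\tau_j)$ variables and are independent of $u(t-S_d)$. Moreover,

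$$
\beta_0:=\mathbb E_\tau e^{-\tau/2}=\big(1+\tfrac1{2K}\big)^{-K}\le\tfrac23.
$$

Apply the inequalities of Minkowski and Jensen to (9), and use $\Psi^2\le\Psi$ and multilinearity. This gives

$$
\|(Gu)(t)\|_2\le\Psi(\beta_0,\dots,\beta_0)^{1/2}\sup_{t'\le t}\|u(t')\|_2\le\tfrac1{16}\sup_{t'\le t}\|u(t')\|_2.\tag{11}
$$

Hence $\|y(t)\|_2\le2$ in (10).

For an arbitrary initial state, the constant $1$ in (10) is replaced by an open-loop free response. By (8), this response is bounded by a deterministic constant, so (11) again bounds $y$ in $L^2$. By (8) once more, all states are then bounded in $L^2$. The undamped flow thus has bounded second moments, and $\mathcal A$ is Hurwitz. Lemma 3 now gives

$$
\rho=\sup_{\theta\in\Theta}4^{-R}e^{-2\mu\theta}\,\mathbb E\,y(\theta)^2\le4^{1-R}.
$$

**Proof of (b).** Since $\Psi<2^{-8}$, equations (9) and (10) give $1\le y(t)\le2$ for all $t$, almost surely. Each jump returns the state to the span of $e_1$. By the strong Markov property,

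$$
\|x(t_{k+1}^+)\|\le2^{1-R}\|x(t_k^+)\|\quad\text{almost surely, for }k\ge1.
$$

For the first interval, choose $P\succ0$ with $\mathcal A^*(P)\prec0$. Then $x^TPx$ is a nonnegative supermartingale along the flow, so $\mathbb E\|x(t_1^+)\|^2\le C\|x(0)\|^2$ uniformly in $t_1$.

**Proof of (c).** Extend $\beta^*$ periodically. Define a continuous piecewise-linear function $w$ on $[0,\ell]$ with $w(0)=0$. Its slope is $2\pi$ on $[j-\frac34,j-\frac14]$ when $\beta_j^*=-1$, and zero elsewhere. For $t_*\ge\ell$, let $B(u)=W(t_*)-W(t_*-u)$ and consider the event

$$
\mathcal G(t_*)=\Big\{\max_{[0,\ell]}|B-w|\le\eta\Big\},\qquad\eta=\frac1{4d}.
$$

*Step 1: on $\mathcal G(t_*)$ we have $y(t_*)\ge4^R$.* Put $Y_0=y(t_*)$ and

$$
Y_r=\min_{|\delta|\le1/8}y(t_*-rd-\delta),\qquad1\le r\le2R.
$$

Fix $0\le r<2R$ and $|\delta|\le\frac18$, with $\delta=0$ if $r=0$. In (9) at time $t=t_*-rd-\delta$, retain only those $\tau$ for which

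$$
\max_{j\le d}|S_j-j|\le\tfrac18,\qquad\delta\,(S_d-d)\le0.\tag{12}
$$

By Kolmogorov's inequality, the first requirement fails with probability at most $64d/K=0.032$. A real log-concave variable lies on each side of its mean with probability at least $1/e$ [19], and $S_d$ is log-concave. So (12) has probability greater than $\frac13$.

Under (12), the point $u_j=rd+\delta+S_j$ is within $\frac14$ of $rd+j$. Since $\Delta_j=B(u_j)-B(u_{j-1})$, we get $|\cos\Delta_j-\beta_j^*|\le2\eta$, and hence $\Psi\ge1-d\eta=\frac34$. Also $|u_d-(r+1)d|\le\frac18$. The discarded terms are nonnegative, so

$$
Y_r\ge8\cdot\tfrac13\cdot\tfrac34\,Y_{r+1}=2Y_{r+1}.
$$

As $Y_{2R}\ge1$, we obtain $Y_0\ge4^R$.

*Step 2: such an event is likely to occur by time $H$.* Stopping the martingale $e^{\pi^2u/(8\eta^2)}\cos(\pi B(u)/(2\eta))$ when $|B|$ reaches $\eta$ gives

$$
\mathbb P\Big(\max_{[0,\ell]}|B|\le\eta\Big)\ge e^{-2\pi^2d^2\ell}.
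$$

By the Cameron–Martin formula and symmetry, centring the tube at $w$ multiplies this probability by at least $\exp(-\frac12\int\dot w^2)\ge e^{-\pi^2\ell}$. Therefore $\mathbb P(\mathcal G(t_*))\ge2^{-44d^2\ell}$. The events $\mathcal G(\ell),\mathcal G(2\ell),\dots,\mathcal G(H)$ are independent. At least one of them occurs with probability at least $1-e^{-3}>0.95$.

*Step 3: growth under (7).* By the strong Markov property, $x(t_k^+)=\xi_1\cdots\xi_k\,e_1$, where the $\xi_j$ are i.i.d. copies of $2^{-R}e^{-\mu t_1}y(t_1)$. We always have $\xi_j\ge2^{-R-1}$. By Steps 1 and 2, $\xi_j\ge e^{-1/2}2^R$ with probability at least $0.95$. Thus

$$
\mathbb E\,\xi_j^2\ge4^{R-1},\qquad\mathbb E\log_2\xi_j\ge0.9R-1>0.
$$

The first inequality gives the bound on $\rho_{\rm st}$. The second, with the law of large numbers, gives $\|x(t_k^+)\|\to\infty$ almost surely. Between impulses, $|x_1(t)|\ge e^{-1/2}\|x(t_k^+)\|$, so $\|x(t)\|\to\infty$ as well. ◇

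**Corollary 14.** Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm both rejects every input with $\rho_{\rm st}\ge1$ and accepts every input with $\rho_{\rm st}\le2^{-s^{1-\varepsilon}}$. This holds under minimum dwell-time. It also holds under ranged dwell-time, even when (3) is known to be feasible.

*Proof.* In Theorem 13, write $s\le RZ$ with an integer $Z=\operatorname{poly}(|\varphi|)\ge2$, and choose $R=Z^{\lceil1/\varepsilon\rceil}$. Then $s^{1-\varepsilon}\le R\le2R-2$. By (b) and (c), such an algorithm would decide 3-SAT. ◇

The corollary also restricts methods designed only for deterministic impulse times. Suppose (4) holds, and put $S(\tau)=e^{\mathcal A^*\max\{T_{\min}-\tau,0\}}(P)$. Then $x^TS(t-t_k)x$ is a supermartingale along the flow and contracts in conditional expectation at jumps. So (4) proves $\rho_{\rm st}<1$.

The same holds for any function of the state and the elapsed time that has these two properties and is uniformly comparable to $\|x\|^2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time search for such Lyapunov functions can therefore match Theorem 9.

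## 5 Application to aperiodic sampled-data systems

The instances of Theorem 11 have freely chosen jump maps. A similar obstruction exists within the sampled-data structure, already for the noise-free loop

$$
\dot x(t)=A_{sd}x(t)+B_{sd}u_k,\qquad u_k=K_dx(t_k),\qquad t\in(t_k,t_{k+1}].\tag{13}
$$

**Theorem 15.** Consider rational single-input loops (13) with $A_{sd}$ Hurwitz of order $n$ and a given range $\Theta$. Let $0<\varepsilon<\frac12$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm distinguishes the following cases:

(a) the loop is unstable for some constant sampling period in $\Theta$;

(b) for every $|\lambda|\le n^{1/2-\varepsilon}$, the loop with gain $\lambda K_d$ is exponentially stable for all sampling sequences with $T_k\in\Theta$.

*Proof.* Take $\Omega,b,c$ from Lemma 10. Put $T=\lceil\log_2n\rceil+11$ and $\Theta=[T,T+7]$, and choose an integer $\kappa\in[8e^{T+7},16e^{T+7}]$. Define

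$$
A_{sd}=\Omega-I,\qquad B_{sd}=A_{sd}b,\qquad K_d=\kappa c^T,\qquad g(t)=\kappa e^{-t}h(t).
$$

Note that $g(0)=0$ and $|h|\le n$.

**Unsatisfiable formulas give (b).** With gain $\lambda K_d$, variation of constants gives

$$
u_k=\lambda K_de^{A_{sd}t_k}x(0)+\lambda\sum_{j<k}\big[g(t_k-t_j)-g(t_k-t_{j+1})\big]u_j.
$$

We have $|\lambda g(t)|\le\eta e^{T-t}$ with $\eta=16e^7n^{-\varepsilon/2}$. The coefficient of $u_{k-l}$ has modulus at most $\eta$ for $l=1$, and at most $2\eta e^{-(l-2)T}$ for $l\ge2$. The sum of these bounds with weights $2^l$ is $O(\eta)$, which is below $\frac12$ for large $n$. The first term is $O(e^{-kT})$, so induction gives $u_k=O(2^{-k})\|x(0)\|$. As $A_{sd}$ is Hurwitz, $x$ decays exponentially.

**Satisfiable formulas give (a).** By periodicity, some $\theta\in\Theta$ has $h(\theta)\ge1$. Then

$$
g(\theta)\ge8,\qquad\sum_{l\ge2}|g(l\theta)|\le2\kappa ne^{-2T}<1.
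$$

The transition matrix for this period is $U=e^{A_{sd}\theta}+(e^{A_{sd}\theta}-I)bK_d$. For $|z|\le1$, the rank-one determinant formula gives

$$
\frac{\det(I-zU)}{\det(I-ze^{A_{sd}\theta})}=1-(1-z)\sum_{l\ge1}g(l\theta)z^l.
$$

The right side equals $1$ at $z=0$ and is negative at $z=\frac12$. Hence $U$ has a real eigenvalue greater than $2$. ◇

## 6 Conclusion

For deterministic impulse times and the inputs of Definition 2, the conservatism achievable in polynomial time has exponent exactly $1$ in the state dimension, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Up to a factor $O(n^\varepsilon)$, the guarantee of the ranged condition of [4] can thus be obtained efficiently under both dwell-time constraints, and it cannot be improved. Tests that remain valid for stopping times cannot achieve even the factor $2^{s^{1-\varepsilon}}$, unless $\mathrm P=\mathrm{NP}$.

We have not determined the threshold when $\|\mathcal A\|(T_{\max}-T_{\min})$ is polynomially bounded, nor whether the reduction of Theorem 11 can be made deterministic. The corresponding threshold for state-feedback design is also left open.
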